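# Untied Learning: Two Steady-State Frequencies Determine the Loss Probabilities of Almost Every Finite-Buffer Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the steady-state frequencies of a few states reveal about the rest of a Continuous Time Markov Chain (CTMC) whose unknown rates are not tied to one another. Consider a network of $d$ finite queues, each fed by its own Poisson stream of known rate. Service and routing may be arbitrary, provided they create no jobs. We prove that, for almost every choice of rates, the probabilities of the empty state and of any one other state, known exactly on an open set of loads, determine the loss probability of every queue at every load. They determine every transition rate if the largest buffer exceeds the sum of the others by at most one. This threshold is sharp for $d\ge2$, and we describe the ambiguity beyond it. In exact arithmetic, the reconstruction takes time polynomial in the number of states. A second theorem covers any known request mechanism with a single recurrent class. When all other rates are free and generic, it reduces identifiability from three observed frequencies to a linear system.

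## 1 Introduction

*How much of a Markov chain can be learned by watching two of its states in equilibrium?*

Gao et al. (2020) introduced this task for capacity planning. A server records how often its queue holds zero jobs or one job, and does so only under light load. The operator wants the probability of a full queue under heavy load. Gao et al. fit a parametric CTMC to such records with a new gradient method, $\infty$-SGD. They argue that unobserved states cannot be predicted unless the rates are tied, and they set aside recovery of the rates. Yet their best testbed model, the Upper Triangular model, has a separate parameter for every downward transition. Their work does not determine when a perfect fit forces a correct prediction.

We answer this question for generic rates. For one queue, two frequencies determine the loss probability but leave most rates free. For two queues with buffers of size 20, two frequencies determine all 99,890 free rates.

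**Remark 1.** *Identification versus estimation.* Our theorems concern exact frequencies and hold outside a Lebesgue-null set of rates. That set may contain particular sparse or product-form models. Corollary 1 gives a root-sample-size error bound for noisy frequencies, but we do not bound its constant.

**Contributions.**

1. For networks that create no jobs, Theorem 2 describes the steady states compatible with two observed frequencies. The loss probabilities are determined for all buffer sizes. The rates are determined when the buffers are balanced.
2. For any known request mechanism with a single recurrent class, and with all other rates free, Theorem 1 gives a necessary and sufficient linear test for identifiability from three or more frequencies.
3. Theorem 3 carries out the network reconstruction by solving linear systems of polynomial size.

## 2 Preliminaries

Let $\mathbb S$ have $n\ge3$ states. Distributions are row vectors and functions are column vectors. We write $e_u$ for the indicator of state $u$ and $\mathbf 1$ for the constant function.

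**Parameterized transition rate matrix.** At load $x\in(0,\infty)^d$ the generator is
$$Q(x)=A+B(x),\qquad B(x)=\sum_{a=1}^d x_aB_a .$$
The generators $B_a$ are known and the generator $A$ is unknown. We assume that $B(x)$ has a single recurrent class. Then $Q(x)$ has a unique steady state
$$\pi(x)=p(x)/Z(x),\qquad Z=p\mathbf 1,$$
where $p_u$ is the determinant of $-Q$ with row and column $u$ removed. By the Markov chain tree theorem, $p_u$ is the total weight of the spanning trees directed towards $u$ (Anantharam and Tsoucas 1989).

We consider two models.

*The free model.* Every off-diagonal entry of $A$ is a free parameter.

*The network model.* The buffers are $K_1\ge\dots\ge K_d\ge1$, and $\mathbb S=\prod_a\{0,\dots,K_a\}$. The generator $B_a$ raises $u_a$ by one at unit rate, unless $u_a=K_a$. Put
$$|u|=\sum_a u_a,\qquad L=K_2+\dots+K_d,$$
and call $|u|$ the *level* of $u$. The rate $A_{uv}$, $u\ne v$, is free if $|v|\le|u|$ and zero otherwise. This allows state-dependent service, batch departures and any routing. The *loss probability* of queue $a$ is $\Pr_x[u_a=K_a]$. For $d=1$ we have $L=0$, and this is the Upper Triangular model.

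**Learning task.** Fix a nonempty open set $\mathcal X\subset(0,\infty)^d$ of training loads, which may be arbitrarily light. Fix a nonnegative matrix $\Phi$ with $n$ rows and rank at least three. A generator $A'$ of the same model *matches* $A$ if $\pi'(x)\Phi$ is a nonzero multiple of $\pi(x)\Phi$ for every $x\in\mathcal X$.

If the columns of $\Phi$ are indicators of states, this is the conditional observation of Gao et al. In the network model we always take
$$\Phi=(\mathbf 1,e_0,e_w)$$
for a fixed state $w\ne0$. Matching then means $\pi'_0=\pi_0$ and $\pi'_w=\pi_w$ on $\mathcal X$. These probabilities can be estimated from two state counts and the total number of inspections.

"Almost every" refers to Lebesgue measure on the free rates. In algebraic statements, rates and loads may be complex, and "general" means outside a proper algebraic subset.

## 3 Related Work

*Inverting a steady state.* The closest work is Gao et al. (2020), which poses the task and gives an optimizer but no identification theorem. Kumar et al. (2015) recover a structured chain from the steady state of all its states. Li et al. (2026) fit queueing models to utilization data by expectation maximization.

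*Identification from temporal information.* Bernstein and Sheldon (2016) use lagged covariances of aggregate counts. Pemmasani (2026) determines what the law of the full occupation vector reveals about a chain. Kienker (1989) and Radulescu et al. (2023) treat hidden states through trajectories or waiting times. Our data are steady-state means, with no correlations or waiting times.

*Tools.* We use the Hilbert–Burch theorem (Eisenbud 1995) and the action of $\mathfrak{sl}_2$ on a product of chains (Proctor 1982). Condition (R1) below is a multivariate form of the rank test of Hautus (1969). Compressing a perturbation to left and right kernels follows Lidskii's method (Moro, Burke and Overton 1997). A similar gain in uniqueness from one variable to two occurs in phase retrieval (Hayes 1982).

## 4 Learning Untied Rates from Steady-State Frequencies

**The need for unconditional frequencies.** In the network model, multiply all rates out of the full state by $c>0$. No request changes that state, so its weight relative to every other state is divided by $c$, and all other ratios stay fixed. A likelihood conditioned on non-full states therefore cannot determine the probability of the full state. This is why we include $\mathbf 1$ in $\Phi$.

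**The obvious ambiguity.** Define the affine space
$$\mathcal T=\{T:\ T\Phi=\Phi,\ \text{and there is }R\text{ with }TB_a=B_aR\text{ for all }a\}.$$
For invertible $T\in\mathcal T$, the matrix $A'=T^{-1}AR$ satisfies
$$A'+B(x)=T^{-1}Q(x)R. \tag{1}$$
The right side has the left null vector $\pi(x)T$, which gives the same observations. We will show that, generically, every matching steady state is proportional to $\pi T$ for some $T\in\mathcal T$.

### 4.1 Solution through Common Zeros

With two load variables, the $n$ polynomials $p_u$ have common complex zeros, namely the points where $Q$ loses rank. These zeros determine the linear span of the $p_u$. Three observed polynomials usually have no other common finite zero, so they reveal that span. For queues, some of the zeros lie at infinity with high multiplicity, and those must be reconstructed from $B$.

For $\alpha,\beta\in\mathbb C^d$ with $\operatorname{rank}B(\alpha)=n-1$, define the *slice*
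$$Q(t)=t_0A+B(t_1\alpha+t_2\beta),\qquad t\in\mathbb P^2 .$$
Its minors $p_u(t)$ are forms of degree $n-1$. Their common zeros are the *base points*.

Let $\xi$ be a point of the line at infinity $t_0=0$, with local coordinate $y$ on that line. Delete one column of $B(t_1\alpha+t_2\beta)$. Let $y^{k_1},\dots,y^{k_m}$, with $k_1\ge\dots\ge k_m\ge1$, be the non-unit diagonal entries of its Smith form at $\xi$. In the local ring of $\mathbb P^2$ at $\xi$, put
$$\mathfrak a_\xi=\prod_{i=1}^m(t_0,y^{k_i}).$$
This ideal does not depend on $A$. It is the unit ideal at all but finitely many $\xi$.

**Definition 1 (Regular slice).** A slice is *regular* if:

- **(R1)** at no point with $t_0\ne0$ is there a row vector $l\neq0$ with $lQ(t)=0$ and $l\Phi=0$;
- **(R2)** the $p_u$ generate $\mathfrak a_\xi$ at every point $\xi$ at infinity;
- **(R3)** the line $t_2=0$ contains no base point.

**Lemma 1.** *On a regular slice, a form of degree $n-1$ lies in the span of the $p_u$ if and only if*

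- *it lies in the local ideal generated by the entries of $p\Phi$ at every point with $t_0\neq0$, and*
- *it lies in $\mathfrak a_\xi$ at every point $\xi$ at infinity.*

*Restriction to $t_2=0$ maps this span isomorphically onto the binary forms of degree $n-1$.*

**Lemma 2.** *In either model, for each general $(\alpha,\beta)$, the slice is regular for general $A$.*

The proofs are in Supplementary Material B1 and B2. Gluing slices gives the following result, proved in B3.

**Proposition 1.** *In either model, for almost every $A$, the polynomials $p_u$ are linearly independent, and every matching $A'$ satisfies $p'=c\,pT$ for a constant $c\ne0$ and some $T\in\mathcal T$.*

No genericity is required of $A'$.

### 4.2 What the Observations Determine

**Theorem 1 (Free model).** *For almost every $A$:*

1. *every matching generator has $\pi'(x)\propto\pi(x)T$ at all loads, for a single $T\in\mathcal T$;*
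2. *every real $T\in\mathcal T$ close enough to $I$ arises in this way.*

*Hence the observations determine $A$ if and only if $\mathcal T=\{I\}$. This holds whenever the steady states of the matrices $B(x)$ span $\mathbb R^n$. For $d=1$ it holds only if $\operatorname{rank}\Phi=n$.*

For networks, $\mathcal T$ is usually large, but conservation of jobs removes most of it. Write $z_k=(k,K_2,\dots,K_d)$. Let $\mathcal D$ be the space of real arrays $(D_{jk})_{0\le j,k<K_1}$ such that
$$D_{jk}=0\ \text{ if } j<k+L\text{ or }z_k\in\{0,w\},\qquad \sum_kD_{jk}=0\ \text{ for every }j. \tag{2}$$

**Theorem 2 (Network model).** *For all $d$, all buffers, every $w\ne0$ and almost every $A$, the following hold.*

1. *If $A'$ matches $A$, there is $D\in\mathcal D$ such that, at every load,*
$$\pi'_{z_k}(x)=\pi_{z_k}(x)+\sum_jD_{jk}\Pr\nolimits_x[u_1=j]\qquad(0\le k<K_1), \tag{3}$$
*and $\pi'_u(x)=\pi_u(x)$ for all other states. Here $\Pr_x$ refers to $\pi(x)$. Every sufficiently small $D\in\mathcal D$ arises in this way.*
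2. *Every matching generator has the same loss probability as $A$, for every queue and at every load.*
3. *If $K_1\le L+1$, the only matching generator is $A$.*
4. *If $K_1\ge L+2$, $d\ge2$ and $w$ is none of the $z_k$, then $A$ lies in a family of matching generators of dimension $\binom{K_1-L}{2}$.*

The proofs are in B4 and B5. They lead to the following procedure.

**Algorithm 1 (Network reconstruction).** Choose $\alpha,\beta_1,\dots,\beta_J\in\mathcal X$, where $J=(d+1)n$. Choose a reference generator in the network model, with minors $p^{\rm ref}$.

1. On each slice $(\alpha,\beta_j)$, read $\pi_0$ and $\pi_w$ on a $(2n-1)\times(2n-1)$ grid with $t_0=1$ and $(t_1,t_2)$ near $(1,0)$. Solve $p_0=\pi_0Z$ and $p_w=\pi_wZ$ for forms of degree $n-1$, scaled so that $Z(1,0,0)=1$.
2. On each slice, compute the space $V_j$ of forms $f$ of degree $n-1$ with
$$t_0^{n^2}f\in(Z,p_0,p_w),\qquad t_1^{2n^2}f\in(p^{\rm ref},t_0^{n^2}).$$
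3. Let $V$ be the space of tuples $(f_j)\in\prod_jV_j$ that agree on the common line $t_2=0$.
4. Draw, from a density on the solution space, a solution $(q_u)\in V^n$ of these linear conditions: $q\Phi=(Z,p_0,p_w)$; each $q_u$ vanishes to order at least $|u|$ at $x=0$; and, with $t_0=1$, each entry of $qB(x)$ lies in $V$.
5. Solve $q\hat A=-qB(x)$ for a constant matrix $\hat A$.

**Theorem 3.** *For almost every initial choice and almost every $A$, Algorithm 1 uses exact frequencies at $O(dn^3)$ loads in $\mathcal X$ and a number of arithmetic operations polynomial in $n$. With probability one, the normalized left null vector of $\hat A+B(x)$ gives the true loss probabilities at every load. If $K_1\le L+1$, then $\hat A=A$.*

**Corollary 1.** *Let $K_1\le L+1$. Fix a product grid in $\mathcal X$ with $2n-1$ values per coordinate. At each grid load, estimate $\pi_0$ and $\pi_w$ from $s$ independent steady-state inspections. For a compact set $\Theta$ of network generators and almost every $A\in\Theta$, least squares over $\Theta$ estimates $A$ with error $O_P(s^{-1/2})$.*

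Both are proved in B6.

## 5 Results

We apply the theorems to four settings. Each statement holds for almost every choice of rates. We report no experiments.

*(A) The Upper Triangular model.* Take $d=1$, $K_1=20$ and $w=1$. There are 210 rates, and (2) leaves $\binom{18}{2}=153$ dimensions undetermined. The heavy-load loss probability is nevertheless determined. A fitted matrix can thus predict losses exactly while its entries differ from the true rates.

*(B) Two queues.* With buffers $(20,20)$ there are 441 states and 99,890 free rates. The frequencies of $(0,0)$ and $(1,0)$ determine all of them, and hence also the transient behavior under any load profile. The same conclusion holds for buffers $(21,20)$. For buffers $(22,20)$ one direction becomes invisible: mass $\varepsilon\Pr_x[u_1=21]$ can be moved between $(0,20)$ and $(1,20)$.

*(C) One queue with adjustable speed.* Let $B_1$ add a job and $B_2$ remove one. The steady states of $B(x)$ are proportional to $((x_1/x_2)^k)_k$ and span $\mathbb R^n$. By Theorem 1, the relative frequencies of any three states determine all $n(n-1)$ additional rates. If the speed is held fixed and absorbed into $A$, all $n$ states must be observed.

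*(D) Networks that may create jobs.* Keep the network's $B$, with $K_1\ge3$ and $w=(1,0,\dots,0)$, but use the free model. Then $T=I+\varepsilon(I+B_1)^2B_1$ belongs to $\mathcal T$. It changes the first loss probability by $\varepsilon\Pr_x[u_1=K_1-3]$. So the conservation assumption in Theorem 2 cannot simply be dropped.

## 6 Conclusions

For almost every finite-buffer network with known Poisson inputs and no job creation, two exact steady-state frequencies at light loads determine the heavy-load losses, without tied parameters. With balanced buffers they determine the whole sequence model. We leave open whether the idle probability alone determines the rates, and how the sample size must grow with the buffers.

# Supplementary Material

## A1: Standard Facts

**Hilbert–Burch** (Eisenbud 1995, Theorem 20.15). Let $M$ be an $n\times(n-1)$ matrix over a polynomial ring $S$ over $\mathbb C$. If its signed maximal minors $p_u$ have no common factor, then
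$$0\to S^{n-1}\xrightarrow{M}S^n\xrightarrow{p}(p_u)_u\to0$$
is exact. We take $M$ to be $Q$ with one column deleted. Since $Q\mathbf 1=0$, its maximal minors are our $p_u$ up to sign.

**Fibre dimension** (Hartshorne 1977, Exercise II.3.22). Let $X\to Y$ be a dominant morphism of irreducible varieties. Every component of every fibre has dimension at least $\dim X-\dim Y$, with equality over a dense open subset of $Y$.

Applying this also to the components of a proper closed subset $X_0\subset X$ shows that a general fibre has no component inside $X_0$. Thus $X\setminus X_0$ meets a general fibre in a dense subset.

**Lowering operators.** In a finite-dimensional representation of $\mathfrak{sl}_2$, the kernel of the lowering operator lies in the weights $\le0$, and its image contains all weight spaces of negative weight. Applied to the space of endomorphisms, the first statement shows that an endomorphism commuting with the lowering operator has no component that raises weight.

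## A2: A Basis for the Network Model

For $F\subseteq\{1,\dots,d\}$ and $k=(k_a)_{a\in F}$ with $0\le k_a<K_a$, let $\chi_{F,k}(u)=1\{u_F=k\}$. Let $U_F$ be the span of these functions, so $U_\emptyset=\mathbb C\mathbf 1$. Together they form a basis of all functions. The dual basis is
$$\lambda_{F,k}=\bigotimes_{a\in F}(\delta_{k_a}-\delta_{K_a})\otimes\bigotimes_{b\notin F}\delta_{K_b}.$$

On $U_F$ we have
$$B_a=N_a-I\quad(a\in F),\qquad B_a=0\quad(a\notin F),$$
where $N_a$ lowers $k_a$ by one and gives zero if $k_a=0$. So the only eigenvalue of $B(x)$ on $U_F$ is $-\sum_{a\in F}x_a$.

Call $|k|$ the *degree* of $\chi_{F,k}$, and put $h_F=\frac12\sum_{a\in F}(K_a-1)$. If all $c_a\ne0$, then $\Lambda=\sum_{a\in F}c_aN_a$ is the lowering operator of a tensor product of irreducible representations, with weight $2(|k|-h_F)$. By A1:

- $\ker\Lambda$ lies in degrees $\le h_F$;
- a functional $l$ with $l\Lambda=0$ is supported in degrees $\ge h_F$;
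- an endomorphism commuting with $\Lambda$ does not raise degree.

Finally, let $\mathcal F_j$ be the space of functions vanishing on all levels below $j$. A generator belongs to the network model exactly when it preserves every $\mathcal F_j$.

## B1: Proof of Lemma 1

By (R3) the $p_u$ have no common factor, because every curve meets the line $t_2=0$. Let $\mathcal I$ be the ideal sheaf they generate. Hilbert–Burch gives
$$0\to\mathcal O(-1)^{n-1}\to\mathcal O^n\to\mathcal I(n-1)\to0 .$$
On $\mathbb P^2$ we have $H^0(\mathcal O(-1))=H^1(\mathcal O(-1))=0$. So the $p_u$ are a basis of the forms of degree $n-1$ that lie locally in $\mathcal I$.

At infinity, $\mathcal I$ equals $\mathfrak a_\xi$ by (R2). At any other point, (R1) says that $(Q\mid\Phi)$ has rank $n$. Hence $e_u=Qb+\Phi c$ for vectors $b,c$ over the local ring. Multiplying by $p$ gives $p_u=p\Phi c$. So the entries of $p\Phi$ generate $\mathcal I$ there, which proves the first assertion.

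On the line $t_2=0$, Hilbert–Burch applies again by (R3). All relations among the restricted $p_u$ are generated by relations with linear coefficients, so there is no constant relation. These $n$ forms are therefore a basis of the binary forms of degree $n-1$. ∎

## B2: Proof of Lemma 2

**Condition (R1).** Set $t_0=1$. We show that the matrices $A$ admitting a bad pair $(t,[l])$ form a set of positive codimension.

In the free model, for fixed $(t,[l])$ the equation $lA=-lB(x)$ imposes $n-1$ independent conditions on $A$. The pairs with $l\Phi=0$ have dimension at most $2+(n-4)<n-1$, as required.

In the network model, let $h$ be the highest level on which $l$ is nonzero. Let $\nu$ be the number of states of level at most $h$. A row of $A$ at level $h$ is an arbitrary zero-sum vector on those states. So the equation has no solution or imposes $\nu-1$ independent conditions. We bound the dimension of the solvable pairs by $\nu-2$.

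- If $|w|\le h$, the equations $l_0=l_w=l\mathbf 1=0$ either force $l=0$ or are independent. The pairs have dimension at most $2+(\nu-4)$.
- If $|w|>h$, the pairs form an empty set or an irreducible set of dimension $2+(\nu-3)$. Solvability also requires $lB(x)$ to vanish on level $h+1$. Fix one admissible $l$, a state $u$ of level $h$ with $l_u\ne0$, and a queue $a$ that is not full in $u$. At the state obtained by adding a job to queue $a$, the coefficient of $x_a$ in $lB(x)$ is $l_u$. For general $\alpha$ the requirement is therefore nontrivial, and it lowers the dimension by at least one.

**Condition (R2): a local criterion.** Fix $\xi$ at infinity, with maximal ideal $\mathfrak m$. Put the $B$-part of $M$ in Smith form and eliminate the invertible block by a Schur complement. This preserves the ideal of maximal minors and leaves an $(m+1)\times m$ matrix
$$\begin{pmatrix}0\\ \operatorname{diag}(y^{k_1},\dots,y^{k_m})\end{pmatrix}+t_0(\bar A+E).$$
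The entries of $E$ lie in $\mathfrak m$. The constant matrix $\bar A$ represents the form $(l,r)\mapsto lAr$, where $l$ is in the left kernel of $B(\xi)$ and $r$ is in its right kernel modulo constants.

The entries of column $i$ lie in $(t_0,y^{k_i})$, so all minors lie in $\mathfrak a_\xi$. Their classes modulo $\mathfrak m\mathfrak a_\xi$ are polynomial functions of $\bar A$ alone. By Nakayama's lemma, generating $\mathfrak a_\xi$ is a Zariski-open condition on $\bar A$.

This condition can be met. Number the rows $0,\dots,m$, and take $\bar A_{i-1,i}=1$ with all other entries zero. Modulo $\mathfrak m\mathfrak a_\xi$ the minors are
$$\pm t_0^{\,j}y^{k_{j+1}+\dots+k_m},\qquad 0\le j\le m,$$
and these generate $\mathfrak a_\xi$.

Only finitely many $\xi$ have $m>0$, so it suffices to find one suitable $A$ for each of them. In the free model $A\mapsto\bar A$ is onto, and we are done.

**Condition (R2) for networks.** On a general line at infinity, the forms $\sum_{a\in F}x_a$, $F\neq\emptyset$, have distinct zeros. By A2 these are the points with $m>0$. Consider the zero belonging to $F$.

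Suppose first that $F=\{a\}$, and take $y=x_a$. The singular block of $B(x)$ is $yB_a$ on $U_{\{a\}}$, so $\mathfrak a_\xi=(t_0,y)^{K_a}$. The left kernel consists of the measures on the states where all other queues are full. Let $A$ remove jobs from queue $a$ at unit rate. Apart from $E$, the local matrix is then equivalent to that of the M/M/1/$K_a$ queue with arrival rate $y$ and service rate $t_0$. Its minors $\pm y^kt_0^{K_a-k}$ generate $\mathfrak a_\xi$.

Now suppose that $|F|\ge2$, so that all $x_a\ne0$. We show that $A\mapsto\bar A$ is onto. By A2, the right kernel modulo constants lies in $U_F$, in degrees $\le h_F$. A left kernel vector has the form
$$l=c_\emptyset\delta_K+\sum_{|k|\ge h_F}c_k\lambda_{F,k},$$
where $K$ is the full state. Let $G$ be the set of states $u$ that are full outside $F$ and have $|u_F|>h_F$.

Each right kernel vector $r\in U_F$ vanishes on $G$. From $u\in G$, the model permits a jump to every state that is full outside $F$ and has at most $h_F$ jobs in $F$. Hence $r\mapsto(Ar)(u)$ can be any linear functional, independently for each $u\in G$.

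It remains to show that a left kernel vector vanishing on $G$ is zero. Evaluating it at the state equal to $k$ on $F$ and full elsewhere gives $c_k=0$ for $|k|>h_F$. If $|k|=h_F$, take the same state and fill one queue of $F$. The resulting state belongs to $G$, and it is not $K$ because $|F|\ge2$. The value of $l$ there is $-c_k$, since the only remaining coefficients have degree $h_F$. Thus every $c_k$ is zero. Evaluation at $K$ gives $c_\emptyset=0$.

**Condition (R3).** In both models a general $A$ has rank $n-1$, so $x=0$ is not a base point. By (R2), no curve of base points meets the line at infinity, so there are only finitely many base points. Some line of the slice through $x=0$ therefore avoids them. Absence of base points for $t_0A+t_1B(\alpha)$ is a Zariski-open condition on $(A,\alpha)$, and we have just shown that it is nonempty. ∎

## B3: Proof of Proposition 1

Fix a general $\alpha$. Fix finitely many general $\beta_j$, enough that no nonzero polynomial of degree at most $n-1$ vanishes at all of them. Let $\mathcal A$ be the complex parameter space of the model. By Lemma 2 there is a dense open set $\mathcal A^\circ\subset\mathcal A$ on which all slices $(\alpha,\beta_j)$ are regular. Shrink it so that $\deg(p\Phi)$ takes its largest value there.

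**Step 1: relations.** Let $A\in\mathcal A^\circ$, and let $V$ be the span of the $p_u(x)$. They are independent by Lemma 1. Their homogenizations to degree $n-1$ have no common factor, since they have none on a slice. We claim that
$$\text{if every entry of }pTB(x)\text{ lies in }V,\text{ then }TB_a=B_aR\text{ for some }R\text{ and all }a. \tag{4}$$
Indeed, write $pTB(x)=pC$ with $C$ constant. After homogenization, the columns of $TB(x)-t_0C$ are relations with linear coefficients. Hilbert–Burch gives
$$TB(x)-t_0C=(t_0A+B(x))R$$
with $R$ constant. Comparing coefficients proves (4).

**Step 2: matching gives equal polynomials.** By the proof of Lemma 1, the entries of $p\Phi$ have finitely many common zeros with $t_0=1$ on each slice. A common factor $g(x)$ is therefore constant on each slice. So $g(\beta_j)=g(0)$ for all $j$, and $g$ is constant.

If $A'$ matches $A$, then $p'\Phi=g\,p\Phi$ for a nonzero rational function $g$, because $\mathcal X$ is open. Since the entries of $p\Phi$ are coprime, $g$ is a polynomial. Since their degree is maximal, $g$ is constant. Thus $A'$ lies in the fibre through $A$ of the morphism
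$$\Psi:A\mapsto[p\Phi],$$
which is defined where $p\Phi\not\equiv0$ and takes values in a projective space of coefficient vectors.

**Step 3: regular members of the fibre.** Let $A'\in\mathcal A^\circ$ lie in this fibre, and let $V'$ be the span of its minors. By Lemma 1, $V$ and $V'$ have the same restriction to each slice.

Given $f'\in V'$, choose $f\in V$ agreeing with it on the line $t_2=0$. On each slice, $f'-f$ lies in the restriction of $V$ and vanishes on that line, so it is zero. Hence $f'(\beta_j)=f(\beta_j)$ for all $j$, and $f'=f$.

Therefore $p'=pT$ for a constant matrix $T$. Independence of the $p_u$ gives $T\Phi\in\mathbb C\Phi$. Since $p'B(x)=-p'A'$, statement (4) applies. So $T$ lies in the linear space
$$\hat{\mathcal T}=\{T:\ T\Phi\in\mathbb C\Phi,\ \text{and there is }R\text{ with }TB_a=B_aR\text{ for all }a\}.$$

**Step 4: all members of the fibre.** For general $A$, the points of $\mathcal A^\circ$ are dense in the fibre through $A$, by A1. The condition $p'\in p\hat{\mathcal T}$ is closed, so it holds on the whole fibre. As $p'\Phi\not\equiv0$, we can rescale $T$ to lie in $\mathcal T$. Finally, a proper complex algebraic set meets the real parameter space in a null set. ∎

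## B4: Proof of Theorem 1

Part 1 is Proposition 1.

For part 2, we may assume that all rates of $A$ are positive. The equations $TB_a=B_aR$ are linear, so for real $T$ near $I$ we can choose a real $R$ near $I$. They give $B(x)R\mathbf 1=0$, so $R\mathbf 1$ is constant. Hence $A'=T^{-1}AR$ has zero row sums and positive rates. By (1), its steady state is proportional to $\pi T$.

If $\mathcal T=\{I\}$, a matching generator has $\pi'=\pi$. Then $p(x)(A'-A)=0$ for all $x$, so $A'=A$.

Conversely, if $\pi(x)T\propto\pi(x)$ for all $x$, the factor is a continuously varying eigenvalue of $T$, and so is constant. Since the vectors $\pi(x)$ span $\mathbb R^n$, the matrix $T$ is scalar, and $T\Phi=\Phi$ gives $T=I$. Thus every real $T\ne I$ in $\mathcal T$ near $I$ gives a different generator.

Let $\pi^\infty(x)$ be the steady state of $B(x)$. For $T\in\mathcal T$ we have $\pi^\infty TB(x)=\pi^\infty B(x)R=0$, so $\pi^\infty T$ is a multiple of $\pi^\infty$. If these vectors span $\mathbb R^n$, the same argument gives $T=I$.

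Finally, suppose that $d=1$ and $\operatorname{rank}\Phi<n$. Choose $l\ne0$ with $l\Phi=0$, and $r$ with $B_1r\ne0$. Then $T=I+B_1rl$ lies in $\mathcal T$, with $R=I+rlB_1$. ∎

## B5: Proof of Theorem 2

Let $A'$ match $A$. Since $\mathbf 1$ is a column of $\Phi$, Proposition 1 gives $\pi'=\pi T$ with $T\in\mathcal T$. The matrix $T$ is real because the $p_u$ are real and independent. Put $D=T-I$.

**Step 1: light loads give $T\mathcal F_j\subseteq\mathcal F_j$.** A spanning tree directed towards $v$ contains a path from $0$ to $v$, and this path uses at least $|v|$ arrivals. So $p_v$ and $p'_v$ vanish to order at least $|v|$ at $x=0$.

For general $A$ and each $j$, the degree-$j$ parts of the $p_u$ with $|u|=j$ are independent. Indeed, this is an open condition, and it holds for independent unit-rate queues, where $p_u=p_0\prod_a x_a^{u_a}$ and $p_0(0)\ne0$.

It follows that $pf$ vanishes to order at least $j$ exactly when $f\in\mathcal F_j$. Taking $f=Te_v$ proves the claim.

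**Step 2: $T$ preserves each $U_F$, and does not raise degree there if $|F|\ge2$.** Put $B_*=\sum_aB_a$. Its range is $U=\bigoplus_{F\ne\emptyset}U_F$, and it is invertible on $U$. The equation $TB_*=B_*R$ shows that $TU\subseteq U$. It also shows that $R=B_*^{-1}TB_*$ on $U$, modulo constants. Consequently $T$ commutes on $U$ with each $B_aB_*^{-1}$.

On $U_F$, this operator has the single eigenvalue $1\{a\in F\}/|F|$. These lists of eigenvalues distinguish the sets $F$, so $T$ preserves each $U_F$.

If $|F|\ge2$, choose nonzero numbers $c_a$, $a\in F$, with sum zero, and put $\Lambda=\sum_{a\in F}c_aN_a$. On $U_F$, the matrix $T$ commutes with
$$\sum_{a\in F} c_aB_aB_*^{-1}=-\frac{\Lambda}{|F|}+(\text{terms lowering degree by at least two}).$$
So the component of $T$ with the largest degree shift commutes with $\Lambda$. By A2, that shift is at most zero.

**Step 3: if $d\ge2$, then $D=0$ on $U_{\{1,\dots,d\}}$.** This space is spanned by the $e_k$ for which no queue is full. By Steps 1 and 2, $De_k$ is supported on level $|k|$.

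Fix such a $k$ and a queue $b$, and let $F$ consist of the other queues. For the state $v=(k_F,K_b)$,
$$e_v=\chi_{F,k_F}-\sum_{i<K_b}e_{(k_F,i)}.$$
The function $g=D\chi_{F,k_F}$ lies in $U_F$, so it does not depend on $u_b$. By Step 1,
$$g=\sum_{i<K_b}De_{(k_F,i)}\quad\text{on all levels below }|k_F|+K_b .$$
Thus $g$ vanishes on levels below $|k_F|$. Setting $u_b=0$ shows that $g(u)=0$ whenever $|u_F|<|k_F|$. Also, $g=De_k$ on level $|k|$.

Hence $(De_k)(u)=0$ whenever $|u|=|k|$ and $u_b>k_b$. Since $b$ was arbitrary, $De_k$ is a multiple of $e_k$. The multiple is $g(k)$, which does not depend on $k_b$. This holds for every $b$, so the multiple is the same for all $k$. It is zero because $De_0=0$.

**Step 4: the remaining summands.** We use downward induction on $|F|$. Suppose that $F\neq\emptyset$ and that $D$ vanishes on $U_G$ for every $G\supsetneq F$. Let $v$ equal $k$ on $F$ and be full elsewhere. Then $e_v-\chi_{F,k}$ lies in the sum of those $U_G$. So
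$$D\chi_{F,k}=De_v\in U_F\cap\mathcal F_{|v|}.$$
In other words, $D$ raises degree on $U_F$ by at least $\sum_{b\notin F}K_b$.

For $2\le|F|<d$, Step 2 now forces $D=0$ on $U_F$. For $F=\{a\}$ with $a\ne1$, the shift is at least $K_1\ge K_a$, so again $D=0$. For $F=\{1\}$, including the case $d=1$, write $\chi_k=1\{u_1=k\}$. We obtain
$$De_{z_k}=D\chi_k=\sum_{j=k+L}^{K_1-1}D_{jk}\chi_j\qquad(k<K_1).$$

If $v$ has a non-full queue other than queue 1, then $e_v$ has no component in $U_{\{1\}}$, so $De_v=0$. For the full state, $De_K$ lies in $U_{\{1\}}$ and therefore vanishes at $K$. By Step 1 it is supported at $K$, so it is zero.

Now $D\mathbf 1=0$ gives $\sum_kD_{jk}=0$. The equations $De_0=De_w=0$ give the rest of (2). This proves (3).

**Step 5: every small $D\in\mathcal D$ occurs.** We may assume that all free rates of $A$ are positive. On $U_{\{1\}}$, put $T=I+D$ and $R=B_1^{-1}TB_1$. Let both be the identity on the other summands. Then $TB_a=B_aR$ for every $a$. By (2), $T$ fixes $\Phi$ and preserves every $\mathcal F_j$.

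The vector $(R-I)e_v$ is zero unless $v=z_k$ for some $0\le k\le K_1$. In that case, with $\chi_{-1}$ and $\chi_{K_1}$ read as zero,
$$(R-I)e_{z_k}=B_1^{-1}D(\chi_{k-1}-\chi_k).$$
The vector $D(\chi_{k-1}-\chi_k)$ involves only $\chi_j$ with $j\ge|z_k|-1$, and
$$B_1^{-1}\chi_j=1\{u_1>j\}-\mathbf 1 .$$
Hence $R\mathcal F_j\subseteq\mathcal F_j+\mathbb C\mathbf 1$ for all $j$.

Since $A\mathbf 1=0$, the matrix $A'=T^{-1}AR$ preserves every $\mathcal F_j$ and has zero row sums. For small $D$ its free rates are positive. By (1), it matches $A$ and satisfies (3). This completes part 1.

**Step 6: consequences.** The corrections in (3) sum to zero. They affect only states in which queue 1 is not full and all other queues are full. This proves part 2.

Row $j$ of $D$ has at most $j-L+1$ nonzero entries, and they sum to zero. If $K_1\le L+1$, then $D=0$. So $\pi'=\pi$, and $A'=A$ as in B4. This proves part 3.

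Under the assumptions of part 4,
$$\dim\mathcal D=\sum_{j=L}^{K_1-1}(j-L)=\binom{K_1-L}{2}.$$
Distinct arrays give distinct steady states because the $p_u$ are independent. ∎

## B6: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** By Lemma 2, all chosen slices are regular for $A$ and for the reference generator.

*Step 1 of the algorithm.* Let $(\tilde Z,\tilde p_0,\tilde p_w)$ be a solution. The polynomial $\tilde p_0Z-p_0\tilde Z$ has degree at most $2n-2$ and vanishes on the grid, so it is zero. The same holds for $w$.

The true triple has no common factor: it has finitely many common zeros with $t_0\ne0$, and $Z(0,1,0)>0$. So the solution is a constant multiple of the true triple. The scaling makes this constant the same on every slice.

*Step 2.* We need a degree bound. Suppose that an ideal is generated by forms of degree at most $r$ and contains two coprime forms of degree $n-1$. Then any form of degree at least $r+2n$ that belongs to the ideal locally belongs to it globally.

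To see this, let $Y$ be the finite scheme cut out by the two forms. By their Koszul resolution, forms of any degree at least $2n-4$ restrict onto all sections on $Y$, and the kernel of restriction is the ideal of the two forms. The local coefficients of the generators on $Y$ therefore lift to forms, which proves the bound.

Both ideals in step 2 contain two coprime forms of degree $n-1$. The local ideals of $(Z,p_0,p_w)$ and of $p^{\rm ref}$ have colength at most $(n-1)^2$, so at infinity they contain $t_0^{n^2}$. Also $t_1\ne0$ at every base point at infinity, because $B(\beta_j)$ has rank $n-1$.

By the degree bound, the first test is thus equivalent to the first condition of Lemma 1, and the second test to the second. So $V_j$ is the span of the $p_u$ on slice $j$.

*Steps 3–5.* By the last assertion of Lemma 1, step 3 recovers the restriction of $V=\operatorname{span}(p_u)$ to the union of the slices.

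The space $V+\sum_ax_aV$ has dimension at most $J$, as does each space of homogeneous components of $V$. So evaluation at $J$ general points $\beta_j$ is injective on each of these spaces. The conditions in step 4 therefore hold on the slices exactly when they hold identically.

By (4) and Steps 1–4 of B5, each solution is $q=p(I+D)$ with $D\in\mathcal D$, where $p$ carries the scaling of step 1. Since $p$ is itself a solution, $T=I+D$ is invertible with probability one. Step 5 then returns $\hat A=T^{-1}AR$, with the invertible $R$ of B5. Equation (1) and Step 6 of B5 give the stated conclusions.

Every step is a linear system in the coefficients of $O(dn^2)$ ternary forms of degree $O(n^2)$. Since $d\le\log_2n$, the total work is polynomial in $n$. ∎

**Proof of Corollary 1.** Let $f(A)$ be the vector of true frequencies on the grid. By the degree argument above, $f(A')=f(A)$ implies that $A'$ matches $A$. For almost every $A$, Theorem 2 then gives $A'=A$.

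The derivative of the rational map $f$ has full column rank almost everywhere. Otherwise the constant rank theorem would give positive-dimensional fibres on an open set.

Full rank, uniqueness and compactness give a constant $c>0$ with
$$\|f(A')-f(A)\|\ge c\|A'-A\|\qquad\text{for all }A'\in\Theta.$$
If $\hat f$ is the vector of empirical frequencies, the least-squares estimate therefore has error at most $2\|\hat f-f(A)\|/c=O_P(s^{-1/2})$. ∎
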